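\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\LP{{\mathrm{\scriptscriptstyle LP}}}
\def\CR{{\mathrm{\scriptscriptstyle CR}}}
\def\F{\mathcal{F}}
\def\T{\mathcal{T}}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\title{Minimax estimation with maximal sparsity: a sharp cube-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_p$-norm based James--Stein estimators of Zhou and Hwang and of Maruyama are minimax
and set small coordinates to zero, but their threshold is $o(\|z\|^{-1})$ as the observation $z$ grows.
We construct minimax estimators with a threshold of order $\|z\|^{-1/3}$ and prove that this order
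is optimal among all minimax estimators. The sharp constant is identified for every $d\ge3$ and $p>0$,
with known or unknown scale. We also find the exact upper limit for the shrinkage constant in
Maruyama's theorem.
\end{abstract}

\section{Introduction}
Suppose that $Z\sim N_d(\theta,\sigma^2I_d)$ with $d\ge3$, and that $\theta$ is to be estimated under
the loss $\|\delta-\theta\|_2^2/\sigma^2$. The minimax risk is $d$, the constant risk of $z$.
An estimator is therefore minimax exactly when its risk never exceeds $d$.
Throughout, $\|z\|_p=(\sum_i|z_i|^p)^{1/p}$ with $0<p<\infty$.

After \cite{Stein-1956} proved $z$ inadmissible, explicit improvements were given by
\cite{James-Stein-1961} and \cite{Baranchik-1964}. Baranchik's positive-part estimator sets either all
coordinates or none to zero. \cite{Zhou-Hwang-2005} found minimax estimators that threshold each
coordinate separately. They are the case $p=2-\alpha$ of
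\begin{equation}\label{eq:LP}
 \hat\theta^+_{i\LP}=\max\left(0,1-\frac{c\sigma^2}{\|z\|_p^{2-\alpha}|z_i|^\alpha}\right)z_i,
 \qquad 0\le\alpha<\frac{d-2}{d-1}.
\end{equation}
\citet[Theorems 2.1 and 3.1]{Maruyama-2014} proved minimaxity for every $p>0$ under the condition
\begin{equation}\label{eq:old}
 0<c\le2\nu\min(1,d^{(2-\alpha-p)/p}),\qquad \nu=d-2-\alpha(d-1),
\end{equation}
allowing also a non-decreasing function of $\|z\|_p$ in place of $c$, and an unknown scale.
Later, \cite{Li-2024} applied norm-based shrinkage to the singular values of a matrix, and
\cite{Jiang-2026} chose among shrinkage-thresholding rules by minimizing an approximate risk.

The sparsity of \eqref{eq:LP} disappears quickly as the signal grows. If $\alpha>0$ and $\theta_i=0$,
the probability that $\hat\theta^+_{i\LP}=0$ has order $(\|\theta\|_p/\sigma)^{-(2-\alpha)/\alpha}$, and
$(2-\alpha)/\alpha>d/(d-2)>1$. On the other hand, \cite{Leeb-2008} showed that finding the zeros with
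probability tending to one forces the maximal risk to diverge. To our knowledge, the amount of sparsity
that is compatible with minimaxity has not been determined.

In this paper we determine it. Let $H_i=\{y\in\mathbb R^d:y_i=0\}$, and for an arbitrary estimator $\delta$ put
\begin{equation}\label{eq:Q}
 Q_p(\delta)=\min_{i}\ \liminf_{\theta\in H_i,\ \|\theta\|_p\to\infty}
 \left(\frac{\|\theta\|_p}{\sigma}\right)^{1/3}\Pr\nolimits_\theta(\delta_i=0).
\end{equation}
All the estimators \eqref{eq:LP} have $Q_p=0$. Let $\F$ be the set of Lipschitz functions with compact
support in $\mathbb R^d\setminus\{0\}$, and let $\Lambda=\Lambda(d,p)$ be the largest constant such that
\begin{equation}\label{eq:Hardy}
 \Lambda\sum_{i=1}^d\int_{H_i}\frac{f(y)^2}{\|y\|_p}\,dy\le\int_{\mathbb R^d}\|\nabla f\|_2^2\,dz
 \qquad\text{for all }f\in\F.
\end{equation}
With one hyperplane and $p=2$, this is Kato's inequality \citep{Herbst-1977}.
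We show that $0<\Lambda<\infty$, and our main result, Theorem \ref{thm:main}, is
\begin{equation}\label{eq:main}
 \max_{\delta\text{ minimax}}Q_p(\delta)=\sqrt{2/\pi}\,\{6\Lambda(d,p)\}^{1/3}.
\end{equation}
The maximum is attained by an estimator whose threshold is asymptotic to
$(6\Lambda\sigma^4/\|z\|_p)^{1/3}$. Given any estimator \eqref{eq:LP} with $c$ strictly below the bound
in \eqref{eq:old}, the maximizer can be chosen to keep all of its zeros, at every $z$.
For $p=2$ we have
\begin{equation}\label{eq:bounds}
 \Lambda_0\le\Lambda(d,2)\le\sqrt{\pi/2}\,\Lambda_0,\qquad \Lambda_0=\frac{(d-2)^2}{2(d-1)\sqrt d},
\end{equation}
which fixes \eqref{eq:main} to within $8\%$ in every dimension. An estimator in closed form achieves
more than half of this maximum. The cube-root order is out of reach of the method used for
\eqref{eq:LP}, which is to solve Stein's differential inequality and take the positive part
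(Remark \ref{rem:barrier}).

We also replace \eqref{eq:old} by a necessary and sufficient condition $c\le c^*$.
For $p\ge2-\alpha$ the bound \eqref{eq:old} equals $c^*$. For $p<2-\alpha$ it is too small by a factor of
at least $d^{\min(\alpha,2-\alpha-p)/p}$.
Section \ref{sec:known} treats known $\sigma^2$. Section \ref{sec:unknown} treats unknown $\sigma^2$,
where the constant in \eqref{eq:main} is multiplied by an explicit factor.
The constants $c^*$ and $\Lambda$ are studied in the Appendix.

\section{Minimaxity with maximal sparsity: known scale}\label{sec:known}
Let $\sigma^2$ be known. Outside the statements of the theorems we rescale to $\sigma=1$.
We write $\varphi$ for the standard normal density, and $z^{(i)}$ for $z$ with its $i$-th coordinate
replaced by $0$. The positive part $\delta^+$ of an estimator replaces $\delta_i$ by $0$ wherever
$z_i\delta_i<0$. If each $\delta_i$ is odd in $z_i$, this does not increase the risk
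\citep[Theorem 4]{Zhou-Hwang-2005}. For a vector field $G$ put
\[
 D(G,\psi)=\int\left(\|G\|_2^2\,\psi-2G\cdot\nabla\psi\right)dz.
\]
If $\psi_\theta$ is the $N_d(\theta,I_d)$ density, the risk of $z+G(z)$ is $d+D(G,\psi_\theta)$.

We first find the limits of the $\ell_p$ family. Let $0\le\alpha<(d-2)/(d-1)$ and
$G^\LP_i(z)=-z_i|z_i|^{-\alpha}\|z\|_p^{\alpha-2}$. With $a=\alpha/p$, $b=2(1-\alpha)/p$ and
$s_i=|z_i|^p/\|z\|_p^p$, we have, off the hyperplanes,
\[
 \|G^\LP\|_2^2=\frac{\sum_is_i^b}{\|z\|_p^2},\qquad
 -\dv G^\LP=\frac{\sum_i\{(1-\alpha)s_i^{-a}-(2-\alpha)s_i^{1-a}\}}{\|z\|_p^2}.
\]
So the largest $c$ for which $c\|G^\LP\|_2^2+2\dv G^\LP\le0$ there is
\begin{equation}\label{eq:cstar}
 c^*=\inf_{s_i>0,\ \sum s_i=1}\frac{2\sum_i\{(1-\alpha)s_i^{-a}-(2-\alpha)s_i^{1-a}\}}{\sum_is_i^b}.
\end{equation}
By Lemma \ref{lem:cstar}, $c^*=2\nu d^{(2-\alpha-p)/p}$ if $p\ge2(1-\alpha)$. For smaller $p$ we have
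$c^*\ge2\nu d^{\alpha/p}$, and \eqref{eq:cstar} reduces to an infimum over one variable.

\begin{thm}\label{thm:exact}
Let $0\le\alpha<(d-2)/(d-1)$, and let $\phi\ge0$ be bounded, absolutely continuous and non-decreasing.
Each of $\hat\theta_\phi=z+\sigma^2\phi(\|z\|_p/\sigma)G^\LP(z)$ and $\hat\theta_\phi^+$ is minimax if and
only if $\sup\phi\le c^*$.
\end{thm}
\begin{proof}
The identity of \cite{Stein-1981} applies as in Lemma 2.1 of \cite{Maruyama-2014}.
Since $\phi'\,G^\LP\cdot\nabla\|z\|_p\le0$, the risk of $\hat\theta_\phi$ is at most
$d+E[\phi(\phi-c^*)\|G^\LP\|_2^2]$. This gives sufficiency for both estimators.

For necessity we examine large means, in the spirit of \cite{Berger-1976}. It is enough to treat
$\hat\theta_\phi^+=z+g(z)$, with $c=\sup\phi>0$. Take a smooth $\psi\ge0$ with compact support in the open
positive orthant. Integrating the risk against $\psi(\theta/R)$ and rescaling gives $D(g_R,\psi_R)\le0$,
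where $g_R(y)=Rg(Ry)$ and $\psi_R$ is $\psi$ convolved with the $N_d(0,R^{-2}I_d)$ density.
As $R\to\infty$, $g_R\to cG^\LP$ almost everywhere and $\|g_R(y)\|_2\le C/\|y\|_2$.
Also $\psi_R\to\psi$ and $\nabla\psi_R\to\nabla\psi$, uniformly and in $L^1$.
Hence $D(cG^\LP,\psi)\le0$. As $\psi$ is arbitrary, $c\|G^\LP\|_2^2+2\dv G^\LP\le0$ on the orthant,
that is, $c\le c^*$.
\end{proof}

\begin{remark}\label{rem:barrier}
No other solution of Stein's inequality gives a threshold of larger order than $1/\|z\|_2$.
Suppose that $g$ is locally square integrable and $D(g,\psi)\le0$ for all $0\le\psi\in\F$.
Suppose also that the positive part of $z_1+g_1$ vanishes, that is, $z_1g_1\le-z_1^2$, when $|z_1|\le t$ and
$R\le\|z\|_2\le4R$, where $0<t\le R$. Let $f\ge0$ be supported in this shell, with $f=1$ on its middle third
and $\|\nabla f\|_2\le1/R$. The choice $\psi=f^2$ gives $\int\|g\|_2^2f^2\le16\int\|\nabla f\|_2^2$.
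The choice $\psi=f^2\min(1,|z_1|/t)$ then gives
\[
 \int_{|z_1|<t}f^2\frac{|z_1|}{t}\le2\int\|g\|_2f\|\nabla f\|_2\le8\int\|\nabla f\|_2^2.
\]
The left side has order $tR^{d-1}$ and the right side is $O(R^{d-2})$. Thus $t=O(1/R)$.
\end{remark}

Our construction has two steps. We first save risk near the hyperplanes, and then spend the saving on a wide
threshold. Call $G$ a \emph{shrinkage field with margins} $\lambda_i:H_i\setminus\{0\}\to[0,\infty)$ if each
$G_i$ is odd in $z_i$, $z_iG_i\le0$, $\|G(z)\|_2\le B/\|z\|_2$ for some constant $B$, and
\begin{equation}\label{eq:margin}
 D(G,\psi)\le-4\sum_i\int_{H_i}\lambda_i\psi\qquad\text{for all }0\le\psi\in\F.
\end{equation}
Apply this to $\psi_\theta$ multiplied by a radial cutoff that equals $1$ for $2/k\le\|z\|_2\le k$ and vanishes
outside $1/k\le\|z\|_2\le2k$. The gradient of the cutoff contributes $O(k^{2-d})$. Letting $k\to\infty$, we get
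\begin{equation}\label{eq:saving}
 E\|Z+G(Z)-\theta\|_2^2\le d-4\sum_i\varphi(\theta_i)E\lambda_i(Z^{(i)}).
\end{equation}

The second step is one-dimensional. Like the improvement of \cite{Shao-1994} on the positive-part estimator,
it is a local perturbation analyzed through the exact risk.
Let $K\ge2$, $0<\eta\le1/2$, $\beta>0$ and $0\le\epsilon\le1$ satisfy
\begin{equation}\label{eq:C}
 \beta(K^3-1)\{1-(1+\beta/2)\eta^2\}e^{-\eta^2}\ge1,
\end{equation}
and put $M=\beta(2+\beta)(K^3-1)-(1-\epsilon)^3e^{-\eta^2}$.
Let $t\ge0$, and let $\xi$ be an odd function such that $\xi(x)-x$ is bounded and
\begin{equation}\label{eq:E}
 \xi(x)\le x\quad(x>0),\qquad |\xi(x)|\ge x-\epsilon t\quad(0<x\le t).
\end{equation}
The second condition always holds when $\epsilon=1$. Define
\begin{equation}\label{eq:modify}
 \tilde\xi(x)=\begin{cases}0,&|x|\le t,\\ \xi(x)+\beta x,&t<|x|\le Kt,\\ \xi(x),&|x|>Kt.\end{cases}
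\end{equation}
The term $\beta x$ offsets the bias that thresholding causes when the mean is large.

\begin{lemma}\label{lem:exchange}
Assume \eqref{eq:C}, \eqref{eq:E} and $Kt\le\eta$. For $X\sim N(\mu,1)$ and every $\mu$,
\[
 E\{\tilde\xi(X)-\mu\}^2-E\{\xi(X)-\mu\}^2\le\tfrac23M\varphi(\mu)t^3.
\]
\end{lemma}
\begin{proof}
Since $\varphi(x-\mu)=\varphi(\mu)e^{\mu x-x^2/2}$ and both functions are odd, the difference equals
\[
 2\varphi(\mu)\int_0^{Kt}\left\{(\tilde\xi^2-\xi^2)\cosh\mu x-2\mu(\tilde\xi-\xi)\sinh\mu x\right\}e^{-x^2/2}dx
 =2\varphi(\mu)\sum_{k=0}^\infty\frac{A_k\mu^{2k}}{(2k)!},
\]
where
\[
 A_k=\int_0^{Kt}\left\{(\tilde\xi^2-\xi^2)x^{2k}-4k(\tilde\xi-\xi)x^{2k-1}\right\}e^{-x^2/2}dx.
\]
On $(0,t)$ we have $\tilde\xi^2-\xi^2\le-(x-\epsilon t)_+^2$ and $\xi-\tilde\xi\le x$.
On $(t,Kt)$ we have $\tilde\xi-\xi=\beta x$ and $\tilde\xi^2-\xi^2\le\beta(2+\beta)x^2$.
Therefore, whatever the size of $t$,
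\begin{align}
 A_0&\le\frac{t^3}3\left\{\beta(2+\beta)(K^3-1)-(1-\epsilon)^3e^{-t^2/2}\right\},\label{eq:A0}\\
 A_k&\le\frac{4k}{3}t^{2k+1}-\beta\left\{4k-(2+\beta)K^2t^2\right\}F_k\qquad(k\ge1),\label{eq:Ak}
\end{align}
where $F_k=t^{2k+1}\int_1^Ky^{2k}e^{-t^2y^2/2}dy$.

Now use $Kt\le\eta$. Then $A_0\le Mt^3/3$. The braces in \eqref{eq:Ak} are at least
$4k\{1-(1+\beta/2)\eta^2\}$, and $F_k\ge t^{2k+1}e^{-\eta^2}(K^3-1)/3$.
So \eqref{eq:C} gives $A_k\le0$ for all $k\ge1$.
\end{proof}

Given a shrinkage field, apply \eqref{eq:modify} to $z_i+G_i(z)$ as a function of $z_i$, for each $i$.
The threshold $t=t_i$ and the constants may depend on $z^{(i)}$. Suppose that the hypotheses of
Lemma \ref{lem:exchange} hold for every $z^{(i)}\ne0$. Conditioning on $Z^{(i)}$ and using \eqref{eq:saving},
we see that the resulting estimator and its positive part are minimax provided that
\begin{equation}\label{eq:budget}
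 Mt_i^3\le6\lambda_i\qquad(i=1,\dots,d).
\end{equation}
If $\theta_i=0$, then $Z_i$ is standard normal and independent of $t_i(Z^{(i)})$. By Fatou's lemma,
\begin{equation}\label{eq:lower}
 \min_i\liminf_{y\in H_i,\ \|y\|_p\to\infty}\|y\|_p\,t_i(y)^3\ge\kappa
 \quad\text{implies}\quad Q_p\ge\sqrt{2/\pi}\,\kappa^{1/3}.
\end{equation}
A combination of the $\ell_1$ and $\ell_2$ norms gives an estimator in closed form.

\begin{thm}\label{thm:explicit}
Let $\omega=(d-2)/d^{3/2}$, $N(z)=\|z\|_2+\omega\|z\|_1$ and
\[
 t_i=\min\left\{\frac\sigma4,\left(\frac{(d-2)\omega\sigma^4}{N(z^{(i)})}\right)^{1/3}\right\}.
\]
Define $\hat\theta_{i\CR}=0$ if $|z_i|\le t_i$, and otherwise
\[
 \hat\theta_{i\CR}=\max\left(0,\ 1+\frac{\mathbf 1\{|z_i|\le2t_i\}}3
 -\frac{(d-2)\sigma^2}{N(z)}\left\{\frac1{\|z\|_2}+\frac\omega{|z_i|}\right\}\right)z_i.
\]
Then $\hat\theta_\CR$ is minimax and $Q_2(\hat\theta_\CR)\ge\sqrt{2/\pi}\,\Lambda_0^{1/3}$.
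\end{thm}
\begin{proof}
Let $G=-(d-2)\nabla N/N$ and $x=\omega\|z\|_1/\|z\|_2$, so that $x\le(d-2)/d$. Off the hyperplanes,
$\|\nabla N\|_2^2=1+2x+(d-2)^2/d^2$ and $N\Delta N=(d-1)(1+x)$. Hence
\[
 \|G\|_2^2+2\dv G=\frac{d-2}{N^2}\left(d\|\nabla N\|_2^2-2N\Delta N\right)
 =\frac{2(d-2)}{N^2}\left(x-\frac{d-2}d\right)\le0.
\]
Across $H_i$ the component $G_i$ jumps by $-2\lambda_i$, where
\begin{equation}\label{eq:lambdaN}
 \lambda_i(y)=(d-2)\omega/N(y)\ge\Lambda_0/\|y\|_2.
\end{equation}
Integration by parts on each orthant gives \eqref{eq:margin}.
Take $K=2$, $\eta=1/2$, $\beta=1/3$ and $\epsilon=1$. The left side of \eqref{eq:C} is at least
$\frac73\cdot\frac{17}{24}\cdot\frac34>1$, and $M=49/9<6$.
Since $2t_i\le1/2$ and $t_i^3\le\lambda_i$, both \eqref{eq:budget} and \eqref{eq:lower} apply.
\end{proof}

The converse assumes nothing about the form of the estimator. Its proof starts from the relation between
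Bayes risk and the Dirichlet integral due to \cite{Brown-1971}.

\begin{lemma}\label{lem:converse}
Let $\delta$ be minimax, and put $q_i(y)=\liminf_{R\to\infty}R^{1/3}\Pr_{Ry}(\delta_i=0)$ for $y\in H_i$.
Then
\[
 \sum_i\int_{H_i}q_i^3f^2\le6(2/\pi)^{3/2}\int\|\nabla f\|_2^2\qquad\text{for all }f\in\F.
\]
\end{lemma}
\begin{proof}
Normalize $\int f^2=1$, and put $J=4\int\|\nabla f\|_2^2$ and $L=\log R$.
Give $\theta$ the density $R^{-d}f(\theta/R)^2$. Let $m$ be the marginal density of $Z$ and $h=\nabla\log m$.
By the Cauchy--Schwarz inequality, $h_i^2m$ is at most the convolution of
$4R^{-d-2}(\partial_if)^2(\cdot/R)$ with the normal density. Hence
\begin{equation}\label{eq:Fisher}
 \int\|h\|_2^2\,m\le JR^{-2},\qquad \int_{|z_i|\le L}h_i^2\,m=O(LR^{-3}).
\end{equation}
The Bayes estimator is $z+h(z)$, and its Bayes risk is $d-\int\|h\|_2^2m$. Since $\delta$ has Bayes risk at
most $d$,
\[
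 \int\|\delta-z-h\|_2^2\,m\le JR^{-2}.
\]
Restrict the $i$-th component to $\Omega_i=\{z:\delta_i(z)=0,\ |z_i|\le L\}$.
Minkowski's inequality and \eqref{eq:Fisher} give
\begin{equation}\label{eq:cost}
 R^2\sum_i\int_{\Omega_i}z_i^2\,m\le J+o(1).
\end{equation}

We bound the left side from below. As $f^2$ is Lipschitz, integrating out $\theta_i$ shows that for $|z_i|\le L$,
\[
 m(z)\ge R^{-1}\int_{H_i}f_R(y)\prod_{j\ne i}\varphi(z_j-Ry_j)\,dy,\qquad f_R=\{f^2-C(L+1)/R\}_+.
\]
Let $l_i(z^{(i)})$ be the Lebesgue measure of the section of $\Omega_i$ in the direction $z_i$.
The integral of $x^2$ over a set of measure $l$ is at least $l^3/12$. Therefore
\begin{equation}\label{eq:section}
 R^2\int_{\Omega_i}z_i^2\,m\ge\frac1{12}\int_{H_i}f_R(y)\,R\,E_{Ry}[l_i^3]\,dy.
\end{equation}
For $y\in H_i$,
\[
 \Pr\nolimits_{Ry}(\delta_i=0)\le(2\pi)^{-1/2}E_{Ry}[l_i]+\Pr\nolimits_{Ry}(|Z_i|>L),
\]
and the last term is $o(R^{-1/3})$. By Jensen's inequality,
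$\liminf RE_{Ry}[l_i^3]\ge(2\pi)^{3/2}q_i(y)^3$. Fatou's lemma, \eqref{eq:cost} and \eqref{eq:section} now give
$(2\pi)^{3/2}\sum_i\int_{H_i}q_i^3f^2\le12J$, which is the assertion.
\end{proof}

To match this bound we need $M$ close to $1$. For small $\eta$ take
\begin{equation}\label{eq:sharp}
 K=1/\eta,\qquad \beta=\frac{1+3\eta^2}{K^3-1},\qquad \epsilon=\eta.
\end{equation}
As $\eta\to0$, the left side of \eqref{eq:C} is $1+\eta^2+o(\eta^2)$. So \eqref{eq:C} holds for small $\eta$,
and $M\to1$.

\begin{thm}\label{thm:main}
Let $d\ge3$ and $p>0$.
\begin{enumerate}
\item Every minimax estimator satisfies $Q_p(\delta)\le\sqrt{2/\pi}\,(6\Lambda)^{1/3}$.
\item Let $0\le\alpha<(d-2)/(d-1)$ and $0<c<c^*$. There is a minimax estimator $\delta$ such that
$\delta_i(z)=0$ whenever $\hat\theta^+_{i\LP}(z)=0$, and also whenever $|z_i|\le t_i(z^{(i)})$, where
\[
 t_i(y)\sim\left(6\Lambda\sigma^4/\|y\|_p\right)^{1/3}\qquad\text{as }\|y\|_p\to\infty.
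\]
This estimator attains equality in Part 1.
\end{enumerate}
\end{thm}
\begin{proof}
\mbox{}[Part 1] We have $q_i(y)\ge Q_p(\delta)\|y\|_p^{-1/3}$. Apply Lemma \ref{lem:converse} and the
definition of $\Lambda$.

[Part 2] Lemma \ref{lem:critical} supplies a shrinkage field $G^*$ with margins $\Lambda/\|y\|_p$.
Fix $c'\in(c,c^*)$ and put $G^1=c'G^\LP$. Choose $B$ so that both fields are bounded by $B/\|z\|_2$.
By \eqref{eq:cstar}, there is $c_1>0$ such that
\[
 D(G^1,\psi)\le-c'(c^*-c')\int\|G^\LP\|_2^2\,\psi\le-c_1\int\psi/\|z\|_2^2\qquad(0\le\psi\in\F).
\]
Choose $\gamma>0$ with $4B\gamma\le c_1$ and $3^{-\gamma}\ge c/c'$. For a large $R$, to be fixed below, put
\[
 \chi(z)=(1+\|z\|_2/R)^{-\gamma},\qquad G=\chi G^1+(1-\chi)G^*.
\]
Convexity of the squared norm gives
\[
 D(G,\psi)\le D(G^1,\chi\psi)+D(G^*,(1-\chi)\psi)+2\int\psi\,\nabla\chi\cdot(G^1-G^*).
\]
Since $\|\nabla\chi\|_2\le\gamma\chi/\|z\|_2$, the first and third terms have a non-positive sum.
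So $G$ is a shrinkage field with margins $\lambda_i=(1-\chi)\Lambda/\|y\|_p$.

Write $r=\|z^{(i)}\|_2$. If $r<R$, set $t_i=0$, so that \eqref{eq:modify} changes nothing.
If $r\ge R$, use \eqref{eq:sharp} with $\eta=r^{-1/9}$ and set $t_i=(6\lambda_i/M)^{1/3}$.
In this range $1-\chi\ge1-2^{-\gamma}$. Hence, for all large $R$, $r^{1/3}t_i$ lies between two positive
constants that do not depend on $R$. We may therefore fix $R\ge\sqrt c$ so large that, for all $r\ge R$,
condition \eqref{eq:C} holds and
\[
 t_i\le\eta^2,\qquad B/r\le\eta t_i,\qquad c/\|z^{(i)}\|_p\le t_i.
\]
The first inequality is $Kt_i\le\eta$, and the second gives \eqref{eq:E}. Let $\delta$ be the positive part
of the modified estimator. It is minimax by \eqref{eq:budget}. As $r\to\infty$ we have $\chi\to0$ and $M\to1$.
This gives the stated behavior of $t_i$, and \eqref{eq:lower} gives equality in Part 1.

It remains to compare the zeros. Suppose that $\hat\theta^+_{i\LP}(z)=0$ with $z_i\ne0$. Then
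$|z_i|\le c|G_i^\LP|\le c/\|z\|_p$, and in particular $|z_i|\le\sqrt c$.
If $r\ge R$, it follows that $|z_i|\le t_i$, so $\delta_i=0$.
If $r<R$, then $\|z\|_2\le2R$ and $\chi c'\ge c$. Thus $G_i$ has sign opposite to $z_i$ and
$|G_i|\ge c|G^\LP_i|\ge|z_i|$, so again $\delta_i=0$.
\end{proof}

\begin{remark}
By \eqref{eq:bounds} and $6\sqrt{\pi/2}<8$, the value $Q_2(\hat\theta_\CR)$ is more than half of the maximum,
for every $d\ge3$. The comparisons in this section concern sparsity subject to minimaxity.
We do not claim that the new estimators have smaller risk than $\hat\theta^+_\LP$.
\end{remark}

\begin{remark}
The cube-root limit is not caused by a few unfavorable directions in \eqref{eq:Q}.
By Lemma \ref{lem:converse}, every minimax estimator has $q_i(y)<\infty$ for almost all $y\in H_i$.
Exceptional directions can exist. For example, the positive-part James--Stein estimator applied to three
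fixed coordinates has $q_i=\infty$ for those coordinates on the subspace where all three vanish.
\end{remark}

\section{Minimaxity with maximal sparsity: unknown scale}\label{sec:unknown}
Now let $\sigma^2$ be unknown, and let $S\sim\sigma^2\chi_n^2$, $n\ge1$, be independent of $Z$.
We define $Q_p(\delta)$ as the infimum of \eqref{eq:Q} over $\sigma>0$.
Put $\hat\sigma^2=S/(n+2)$ and $\tau=\hat\sigma/\sigma$. Then $E\tau^2=E\tau^4=n/(n+2)$.
The cost of not knowing the scale will be the factor
\[
 \mu_n=E\tau^{4/3}=\left(\frac2{n+2}\right)^{2/3}\frac{\Gamma(n/2+2/3)}{\Gamma(n/2)}.
\]
If $F(\tau)\ge0$ and $F(\tau)/\tau^j$ is non-increasing for some $j\ge2$, then
\begin{equation}\label{eq:tilt}
 E[\tau^2F]\le\frac{n+j}{n+2}\,EF\le\frac j2\,EF.
\end{equation}
Indeed, after reweighting by $\tau^j$, the variable $(n+2)\tau^2$ is $\chi^2_{n+j}$, and its covariance with
$F/\tau^j$ is non-positive.

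\begin{lemma}\label{lem:exchange2}
Let $K,\eta,\beta,\epsilon$ be constants satisfying \eqref{eq:C}. Let $t=t(\tau)$ satisfy $0\le Kt\le\eta\tau$,
with $t/\tau^{4/3}$ non-increasing and $t$ non-decreasing on $\{t>0\}$.
Let $X\sim N(\mu,1)$ be independent of $\tau$. Let $\xi$, which may depend on $\tau$, have finite risk and
satisfy \eqref{eq:E} for each $\tau$. Then
\[
 E\{\tilde\xi(X)-\mu\}^2-E\{\xi(X)-\mu\}^2\le\tfrac23M\varphi(\mu)Et^3.
\]
\end{lemma}
\begin{proof}
Conditionally on $\tau$, the expansion in the proof of Lemma \ref{lem:exchange} and the bounds
\eqref{eq:A0} and \eqref{eq:Ak} hold. The right side of \eqref{eq:Ak} is at most $Ck(1+\tau^2)\tau^{2k+1}$ in
absolute value, so the series of upper bounds can be averaged term by term.

For $k\ge1$, both $t^{2k+1}/\tau^{4k}$ and $F_k/\tau^{4k}$ are non-increasing in $\tau$.
By \eqref{eq:tilt} with $j=4k$, and by Jensen's inequality under the weight $t^{2k+1}$,
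\begin{equation}\label{eq:two}
 E[\tau^2F_k]\le2kEF_k,\qquad E[t^{2k+1}e^{-\eta^2\tau^2/2}]\ge e^{-k\eta^2}Et^{2k+1}.
\end{equation}
The case $k=1$ of the second inequality gives $EA_0\le MEt^3/3$.

Let $I_k=\int_1^Ky^{2k}dy$. By the Cauchy--Schwarz inequality, $I_{k+1}/I_k\ge I_1/I_0>2>e^{\eta^2}$. Hence
\[
 EF_k\ge I_ke^{-k\eta^2}Et^{2k+1}\ge\tfrac13(K^3-1)e^{-\eta^2}Et^{2k+1}.
\]
Together with $K^2t^2\le\eta^2\tau^2$, \eqref{eq:two} and \eqref{eq:C}, this yields
\[
 EA_k\le4k\left[\tfrac13Et^{2k+1}-\beta\{1-(1+\beta/2)\eta^2\}EF_k\right]\le0\qquad(k\ge1).\qedhere
\]
\end{proof}

The estimators constructed below are scale equivariant, so their risks can be computed at $\sigma=1$.
For a shrinkage field $G$, the risk of $z+\tau^2G(z)$ is $d+E[\tau^4]D(G,\psi_\theta)$, because $E\tau^2=E\tau^4$.
By \eqref{eq:saving}, under the hypotheses of Lemma \ref{lem:exchange2} the modified estimator and its positive
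part are minimax provided that
\begin{equation}\label{eq:budget2}
 Mt_i^3\le6\tau^4\lambda_i\qquad(i=1,\dots,d).
\end{equation}

\begin{thm}\label{thm:plug}
With $\hat\sigma$ in place of $\sigma$, the condition of Theorem \ref{thm:exact} is again necessary and
sufficient for minimaxity. With the same substitution, $\hat\theta_\CR$ is minimax and
$Q_2(\hat\theta_\CR)\ge\mu_n\sqrt{2/\pi}\,\Lambda_0^{1/3}$.
\end{thm}
\begin{proof}
Write $\phi=\phi(\|Z\|_p/\tau)$. By Stein's identity, the risk of $\hat\theta_\phi$ is at most
\[
 d+E[(\tau^4\phi^2-c^*\tau^2\phi)\|G^\LP\|_2^2].
\]
By \eqref{eq:tilt} with $j=2$, $E[\tau^4\phi^2\mid Z]\le E[\tau^2\phi^2\mid Z]$, which gives sufficiency.
In the proof of necessity we now have $g_R\to\tau^2cG^\LP$ and $\|g_R(y)\|_2\le C\tau^2/\|y\|_2$.
Averaging over $\tau$ leads to $E[\tau^4]D(cG^\LP,\psi)\le0$, and so to $c\le c^*$.

For $\hat\theta_\CR$, the threshold $t_i=\min\{\tau/4,(\tau^4\lambda_i)^{1/3}\}$ satisfies the hypotheses of
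Lemma \ref{lem:exchange2} and \eqref{eq:budget2}, with the constants used for Theorem \ref{thm:explicit}.
Apply \eqref{eq:lower} conditionally on $\tau$, and then Fatou's lemma, to get the bound on $Q_2$.
\end{proof}

The next theorem covers all minimax estimators, whether equivariant or not.

\begin{thm}\label{thm:main2}
For $d\ge3$, $p>0$ and $n\ge1$,
\[
 \sup_{\delta\text{ minimax}}Q_p(\delta)=\mu_n\sqrt{2/\pi}\,\{6\Lambda(d,p)\}^{1/3}.
\]
\end{thm}
\begin{proof}
\mbox{}[Lower bound] Fix $0<\kappa<6\Lambda$. Take $G^*$ from Lemma \ref{lem:critical}, and $B'$ with
$\|G^*(z)\|_2\le B'/\|z\|_p$. Use \eqref{eq:sharp} with a constant $\eta$ so small that \eqref{eq:C} holds,
$M\kappa\le6\Lambda$ and $B'\eta^3\le\kappa$. Set
\[
 t_i=\left(\kappa\hat\sigma^4/\|z^{(i)}\|_p\right)^{1/3}
\]
if this number is at most $\eta^2\hat\sigma$, and $t_i=0$ otherwise. Apply \eqref{eq:modify} to
$z+\hat\sigma^2G^*(z)$. At $\sigma=1$, whenever $t_i>0$,
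\[
 \tau^2|G_i^*|\le\frac{B't_i^3}{\kappa\tau^2}\le\frac{B'\eta^4}{\kappa}t_i\le\eta t_i,
\]
so \eqref{eq:E} holds. The other hypotheses of Lemma \ref{lem:exchange2} and \eqref{eq:budget2} hold by
construction. The estimator is therefore minimax, and as before $Q_p\ge\mu_n\sqrt{2/\pi}\,\kappa^{1/3}$.
Let $\kappa\uparrow6\Lambda$.

[Upper bound] Let $\delta=z+g(z,s)$ be minimax, and take $f,J,L$ as in the proof of Lemma \ref{lem:converse}.
Fix $T>0$. Let $\log\sigma^2$ be uniform on $[0,T]$, and let
\[
 \theta=RY+(e^T-\sigma^2)^{1/2}W,
\]
where $Y$ has density $f^2$, $W\sim N_d(0,I_d)$, and $\sigma,Y,W$ are independent.
Under this prior, $Z$ is independent of $(\sigma,S)$ and is distributed as $RY+e^{T/2}W$.
Its density $m$ and $h=\nabla\log m$ satisfy \eqref{eq:Fisher}.

Since $E[\theta\mid Z,S,\sigma]=Z+\sigma^2h(Z)$, minimaxity gives
$E[\|g\|_2^2-2\sigma^2g\cdot h\mid\sigma]\le0$. Multiply by $\sigma^{-4}$, average, and complete the square.
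With
\[
 v_j=E[\sigma^{-2j}\mid S],\qquad U_T=E[v_1^2/v_2],\qquad V_T=E[v_{2/3}^{3/2}/v_2^{1/2}],
\]
we obtain
\[
 E\left[v_2\|g-(v_1/v_2)h\|_2^2\right]\le U_TJR^{-2}.
\]
Define $\Omega_i$ and $l_i$ as before, for each value of $S$. The arguments for \eqref{eq:cost} and
\eqref{eq:section}, with a normal kernel of variance $e^T$, give
\begin{equation}\label{eq:cost2}
 \frac1{12}\sum_i\int_{H_i}f_R(y)\,R\,E[v_2l_i^3]\,dy\le U_TJ+o(1),
\end{equation}
where $l_i$ is evaluated at $(Ry+e^{T/2}W^{(i)},S)$. By H\"older's inequality,
\[
 \left(E[\sigma^{-4/3}l_i]\right)^3=\left(E[v_{2/3}l_i]\right)^3\le V_T^2\,E[v_2l_i^3].
\]
Given $\sigma$, the point at which $l_i$ is evaluated has the law of $(Z^{(i)},S)$ under the random mean
$\vartheta=Ry+(e^T-\sigma^2)^{1/2}W^{(i)}\in H_i$. For each such mean,
\[
 \Pr\nolimits_{\vartheta,\sigma}(\delta_i=0)\le\frac{E_{\vartheta,\sigma}[l_i(Z^{(i)},S)]}{\sqrt{2\pi}\,\sigma}+o(R^{-1/3}).
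\]
Fatou's lemma over $(\sigma,W)$ therefore gives, for $y\ne0$,
\[
 \liminf_{R\to\infty}R^{1/3}E[\sigma^{-4/3}l_i]\ge\sqrt{2\pi}\,Q_p(\delta)\|y\|_p^{-1/3}.
\]
Insert this in \eqref{eq:cost2}, use Fatou's lemma in $y$, and optimize over $f$. The result is
\begin{equation}\label{eq:UV}
 Q_p(\delta)^3\le6\Lambda(2/\pi)^{3/2}U_TV_T^2.
\end{equation}

Finally let $T\to\infty$. With $X=S/\sigma^2\sim\chi^2_n$ we have $v_j=S^{-j}E[X^j\mid S]$.
The powers of $S$ cancel in the ratios defining $U_T$ and $V_T$, and both ratios are at most $1$ by Jensen's
inequality. Given $S$, the law of $X$ is $\chi_n^2$ conditioned on $[Se^{-T},S]$. The endpoints of this interval
tend to $0$ and $\infty$ in probability. By bounded convergence,
\[
 U_TV_T^2\to\frac{(EX)^2}{EX^2}\cdot\frac{(EX^{2/3})^3}{EX^2}=\frac{(EX^{2/3})^3}{(n+2)^2}=\mu_n^3,
\]
and \eqref{eq:UV} completes the proof.
\end{proof}

\appendix
\section{Some extremal problems}
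We collect the facts about $c^*$ and $\Lambda$ used above.

\begin{lemma}\label{lem:cstar}
Let $0\le\alpha<(d-2)/(d-1)$.
\begin{enumerate}
\item If $p\ge2(1-\alpha)$, then $c^*=2\nu d^{(2-\alpha-p)/p}$. Otherwise $c^*\ge2\nu d^{\alpha/p}$.
\item The infimum \eqref{eq:cstar} may be restricted to $s=(1-(d-1)x,x,\dots,x)$ with $0<x\le1/d$.
\end{enumerate}
\end{lemma}
\begin{proof}
\mbox{}[Part 1] The correlation inequality, used in the same way by \cite{Zhou-Hwang-2005} and
\cite{Maruyama-2014}, gives $\sum s_i^{1-a}\le d^{-1}\sum s_i^{-a}$. By this and Jensen's inequality, the
numerator in \eqref{eq:cstar} is at least $(2\nu/d)\sum s_i^{-a}\ge2\nu d^a$. The denominator is at most
$\max(1,d^{1-b})$. If $b\le1$, both bounds are attained at $s_i=1/d$.

[Part 2] We may assume $b>1$. If $\alpha=0$, the numerator is constant and the infimum is approached as $x\to0$.
If $\alpha>0$, the ratio tends to infinity at the boundary of the simplex, so it has a minimizer $s$.
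This point also minimizes $\sum w(s_i)$, where
\[
 w(x)=2(1-\alpha)x^{-a}-2(2-\alpha)x^{1-a}-c^*x^b.
\]
The function
\[
 x^{a+2}w''(x)=2(1-\alpha)a(a+1)+2(2-\alpha)a(1-a)x-c^*b(b-1)x^{a+b}
\]
is concave, is positive at $0$, and tends to $-\infty$. So $w''>0$ on some $(0,x_0)$ and $w''<0$ on $(x_0,\infty)$.
All the $w'(s_i)$ are equal, so the coordinates in $(0,x_0]$ coincide. By the second-order condition, at most one
coordinate exceeds $x_0$.
\end{proof}

The field in the next lemma has the form $2\nabla u/u$ with $u$ superharmonic, as in \cite{Stein-1981}.
We use the Krein--Rutman theorem in the following form \citep[Theorem 19.3]{Deimling-1985}.
Suppose that a compact linear operator on the continuous functions on a compact set maps every non-zero
non-negative function to a strictly positive one. Then it has an algebraically simple eigenvalue $\rho>0$ with a
strictly positive eigenfunction, and the rest of its spectrum has smaller modulus.

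\begin{lemma}\label{lem:critical}
\begin{enumerate}
\item We have $0<\Lambda(d,p)<\infty$, and there is a shrinkage field $G^*$, homogeneous of degree $-1$,
with margins $\Lambda(d,p)/\|y\|_p$.
\item The bounds \eqref{eq:bounds} hold.
\end{enumerate}
\end{lemma}
\begin{proof}
\mbox{}[Part 1] Let $\Phi(x)=\|x\|_2^{2-d}/\{(d-2)|\mathbb S^{d-1}|\}$ be the Newtonian kernel.
Consider continuous functions $v$ on $\bigcup_iH_i\setminus\{0\}$ that are homogeneous of degree $1-d/2$,
with the supremum norm on the unit sphere. Define
\[
 \T v(z)=\sum_i\int_{H_i}\Phi(z-y)\frac{v(y)}{\|y\|_p}\,dy,\qquad z\in\mathbb R^d\setminus\{0\}.
\]
The density $v/\|y\|_p$ is $O(\|y\|_2^{-d/2})$. Since $d\ge3$, the integrals converge at $0$, at $z$ and at infinity.
The function $\T v$ is again homogeneous of degree $1-d/2$. The inequality
\[
 |\Phi(x)-\Phi(x')|\le C\|x-x'\|_2^{1/2}\left(\|x\|_2^{3/2-d}+\|x'\|_2^{3/2-d}\right)
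\]
shows that $\T v$ is locally H\"older continuous, uniformly over bounded $v$. So $\T$ is compact, and the
Krein--Rutman theorem applies. With $v_0=\|y\|_2^{1-d/2}$, the iterates $\rho^{-k}\T^kv_0$ converge to a
positive function $u$ with $u=\rho^{-1}\T u$ on $\mathbb R^d\setminus\{0\}$.

On the line, the convolution of two non-negative even functions that are non-increasing in $|x|$ is again of this
type; to see this, write each as a mixture of indicators of symmetric intervals.
Hence $\T$ preserves the class of non-negative functions that are even in each coordinate and non-increasing
in its absolute value. This class contains $v_0$, and therefore $u$.

Next we bound $\nabla u$ at points $z$ of the unit sphere off the hyperplanes. Consider the integral over $H_i$.
Its gradient is bounded if $|z_i|\ge1/2$. If $|z_i|<1/2$, only the disc $\|y-z^{(i)}\|_2\le1/2$ needs attention.
There the density $w=u/\|y\|_p$ satisfies $|w(y)-w(z^{(i)})|\le C\|y-z^{(i)}\|_2^{\min(p,1/2)}$, while
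$\|\nabla\Phi(z-y)\|_2\le C\|y-z^{(i)}\|_2^{1-d}$. The product is integrable on the disc.
For the remaining constant density $w(z^{(i)})$, the tangential derivatives vanish by symmetry, and the normal
derivative is bounded because $\int_{H_i}|\partial_i\Phi(z-y)|\,dy=1/2$.
Thus $u$ is locally Lipschitz on $\mathbb R^d\setminus\{0\}$.

Put $G^*=2\nabla u/u$ off the hyperplanes, and $G^*=0$ on them. We have shown that it has the symmetry, sign and
size required of a shrinkage field. Since $\Phi$ is the fundamental solution of $-\Delta$,
\[
 \int\nabla u\cdot\nabla\zeta=\frac1\rho\sum_i\int_{H_i}\frac{u\zeta}{\|y\|_p}\qquad(\zeta\in\F).
\]
Taking $\zeta=\psi/u$ gives
\[
 D(G^*,\psi)=-\frac4\rho\sum_i\int_{H_i}\frac{\psi}{\|y\|_p}.
\]
For $\psi=f^2$ this is the classical ground-state identity
\[
 \int\|\nabla f\|_2^2=\frac1\rho\sum_i\int_{H_i}\frac{f^2}{\|y\|_p}+\int u^2\|\nabla(f/u)\|_2^2.
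\]
So $\Lambda\ge1/\rho$. For $f=u\,(1-|\log\|z\|_2|/T)_+$, the first term on the right is a positive multiple of $T$
and the second is $O(1/T)$. Letting $T\to\infty$ gives $\Lambda=1/\rho$.

[Part 2] For any shrinkage field, \eqref{eq:margin} with $\psi=f^2$ gives
\[
 4\sum_i\int_{H_i}\lambda_if^2\le\int\left(4fG\cdot\nabla f-f^2\|G\|_2^2\right)\le4\int\|\nabla f\|_2^2.
\]
With \eqref{eq:lambdaN}, this proves $\Lambda(d,2)\ge\Lambda_0$. In the other direction, insert
$f=\|z\|_2^{1-d/2}(1-|\log\|z\|_2|/T)_+$ in \eqref{eq:Hardy} and let $T\to\infty$. This gives
\[
 \Lambda(d,2)\le\frac{(d-2)^2}{4d}\frac{|\mathbb S^{d-1}|}{|\mathbb S^{d-2}|}
 =\Lambda_0\sqrt{\frac\pi d}\,\frac{\Gamma((d+1)/2)}{\Gamma(d/2)}\le\sqrt{\frac\pi2}\,\Lambda_0,
\]
because $\Gamma(x+1/2)\le\sqrt x\,\Gamma(x)$.
\end{proof}

\end{document}
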